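# Calibrating a Graph Theoretic Test of Randomness: Sharp Strong Approximation for the Degrees of Random Interval Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of randomness can be trusted only when its behavior on random data is understood. The RIG-DD test of Gehlot and Laha compares the empirical degree distribution $\hat F_n$ of a random interval graph (RIG) with its limit $F^*$. It rests on their theorem that $\hat F_n(x)\to F^*(x)$ in probability. In this paper, we strengthen that theorem to an expansion of $\hat F_n$, uniform on $[0,1]$, whose error is of the optimal order $1/n$ up to logarithms. The expansion contains a Gaussian process and an explicit non-Gaussian correction concentrated near $x=1/2$. It determines, up to logarithms, the best rate of Gaussian approximation in every $L^\gamma$ norm: $n^{-1/2}$ for $\gamma\le2$ and $n^{-1/4-1/(2\gamma)}$ for $\gamma\ge2$. We also derive the limiting null distribution of the RIG-DD statistic, with a Berry–Esseen bound of order $n^{-1/2}$ up to logarithms.

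## 1 Introduction

Much of statistical practice treats observations as independent and identically distributed, and tests of this assumption need reliable critical values. Gehlot and Laha (2025) proposed a distribution-free test based on the random interval graphs of Scheinerman (1988). They pair $2n$ observations into $n$ intervals and compare the empirical degree distribution $\hat F_n$ of the intersection graph with its limit $F^*$ through
$$D=\frac1{\sqrt2}\sum_{i=1}^n\Big(\sqrt{\hat F_n(i/n)}-\sqrt{F^*(i/n)}\Big)^2 .$$
Their main theorem (Theorem 3.1 there) states that $\hat F_n(x)\to F^*(x)$ in probability for each $x$. They leave the null distribution of $D$ open and simulate a threshold for each sample size.

More is known about degree distributions in general. Laws of large numbers follow from Bickel, Chen and Levina (2011) and, for interval graphs, from Diaconis, Holmes and Janson (2013). Delmas, Dhersin and Sciauveau (2021) proved a finite-dimensional central limit theorem for smooth dense graphons. Lunde and Lahiri (2026) proved a functional one for sparse graphons. Both require a kernel bounded away from zero, which excludes RIGs. The process $\hat F_n$ also resembles Kendall's process (Barbe et al., 1996) and other empirical processes indexed by estimated functions (van der Vaart and Wellner, 2007), whose weak limits are found by linearization.

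These results leave open how accurate a Gaussian approximation can be. For independent data, Komlós, Major and Tusnády (1975) approximate the empirical distribution function to within $O(\log n/n)$. Linearization cannot be expected to achieve this for $\hat F_n$, since already for sample quantiles it leaves a remainder of order $n^{-3/4}$ (Kiefer, 1967).

In this paper, we construct a coupling under which, with high probability,
$$\sup_{0\le x\le1}\Big|\hat F_n(x)-F^*(x)-\frac{\mathbb G(x)}{\sqrt n}-S_n(x)\Big|\le\frac{(\log n)^C}{n}.\tag{1}$$
Here $\mathbb G$ is an explicit Gaussian process and $S_n\ge0$ is an explicit functional of a second Gaussian process (Theorem 3.5). The term $S_n$ has order $n^{-3/4}$ at $x=1/2$ and is negligible away from that point. We deduce upper and lower bounds for Gaussian approximation that match up to logarithms (Theorem 3.6), and the null distribution of $D$ with a rate (Theorem 4.1).

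The proof separates the positions of the endpoints from the way they are paired. It uses the hazard transform of Efron and Johnstone (1990) and the conditional permutation scheme for truncated data of Tsai (1990). Stein's method was first applied to strong embeddings by Chatterjee (2012). The sources of our auxiliary coupling lemma are given in the Appendix.

Section 2 collects the properties of RIGs that we need. Section 3 treats the endpoints and the pairing in turn and proves (1). Section 4 applies the result to the test, and Section 5 concludes.

## 2 Random Interval Graphs

We may take the $2n$ observations to be uniform on $[0,1]$. The intervals $z_j=(a_j,b_j)$ are then i.i.d. with the uniform law $\mu$ on $\mathcal T=\{0<a<b<1\}$. Let $d_j$ be the number of other intervals that meet the $j$th one, and let $\hat F_n(x)=n^{-1}\#\{j:d_j\le nx\}$. Put $\nu=\sum_j\delta_{z_j}$ and
$$R(t)=\#\{j:b_j<t\},\quad L(t)=\#\{j:a_j>t\},\quad O(t)=\{j:a_j<t\le b_j\},\quad h(t)=\#O(t),$$
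$$q(t)=2t(1-t),\qquad \hat c(a,b)=R(a)+L(b),\qquad c(a,b)=a^2+(1-b)^2 .$$
Then $d_j=n-1-\hat c(z_j)$. For $0\le k\le n$, let $\hat\chi_k=1\{\hat c\le k\}$ and $\chi_k=1\{c\le k/n\}$. The reflection $(a,b)\mapsto(1-b,1-a)$ preserves $\mu$ and interchanges $R(t)$ with $L(1-t)$. Each statement below therefore has a *mirror version*.

In the polar coordinates $a=\sqrt s\sin\theta$, $1-b=\sqrt s\cos\theta$, we have $d\mu=ds\,d\theta$. The angle ranges over
$$\Theta(s)=[0,\vartheta(s)]\cup[\tfrac\pi2-\vartheta(s),\tfrac\pi2],\qquad \vartheta(s)=\tfrac\pi4-\arccos\min\{1,(2s)^{-1/2}\}.$$
In this notation the limiting degree distribution reads as follows.

**Theorem 2.1 (Scheinerman 1988).** *For $x\in[0,1]$, $P(d_1\le nx)\to F^*(x)=\mu(c\ge1-x)=\int_{1-x}^12\vartheta(s)\,ds$.*

Since $\vartheta(s)\asymp1-s$ on $[0,1]$, we have $F^*(x)\asymp x^2$. If $|s-s'|\le\eta$ and $|y-y'|\le\eta$, then
$$|\vartheta(s)-\vartheta(s')|\le\frac{C\eta}{\sqrt{|s-1/2|+\eta}},\qquad \big|\sqrt{y_+}-\sqrt{y'_+}\big|\le\frac{2\eta}{\sqrt{|y|+\eta}}.\tag{2}$$

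Let $\mathcal M$ be the $\sigma$-field generated by the set of left endpoints and the set of right endpoints. Put $\bar\nu=E[\nu\mid\mathcal M]$, a measure with the same two marginals as $\nu$. Let $\beta_1<\dots<\beta_n$ be the right endpoints and $h_i=h(\beta_i)$. Given $\mathcal M$, all admissible pairings are equally likely. Equivalently, each $\beta_i$ in turn chooses its partner $\alpha_i$ uniformly from the set $\mathcal O_i$ of the $h_i$ unused left endpoints below it.

**Conventions.** The letter $C$ denotes absolute constants. For deterministic $y>0$, we write $X\prec y$ or $X=O_\prec(y)$ if
$$\|X\|_p\le(p\log n)^Cy\qquad\text{for all }p\ge2,\ n\ge3 .$$
This relation is preserved by sums, products, integration over a parameter, conditional expectations and maxima of $n^{O(1)}$ variables.

The letter $\Lambda$ denotes an $\mathcal M$-measurable variable with $\log n\le\Lambda\prec1$, which may change from line to line. In pathwise estimates we may assume that $n$ is large and $\Lambda\le n^{\delta}$ for a small fixed $\delta$. Otherwise a trivial polynomial bound suffices after enlarging $\Lambda$.

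We use the Burkholder–Rosenthal inequality. If $X$ is a martingale started at zero in a Euclidean space of any dimension, with total predictable variation $\langle X\rangle$, then
$$\big\|\sup|X|\big\|_p\le Cp^2\big(\|\langle X\rangle^{1/2}\|_p+\big\|\sup|\Delta X|\big\|_p\big).\tag{3}$$
See Pinelis (1994); the continuous-time form follows by discretization. In particular,
$$\nu(\phi)\prec1\quad\text{for deterministic }\phi\text{ with }0\le\phi\le C\text{ and }n\mu(\phi)\le C\log n.\tag{4}$$

Define $\hat u(t)=\sqrt{R(t)/n}$ and $\hat v(t)=\sqrt{L(1-t)/n}$. Let $J_r=\{t:R(t)=r\}$, $J'_l=\{t:L(t)=l\}$ and $\xi_r=\sqrt{(r+1)/n}-\sqrt{r/n}$. Note that $\sum_{r\le n}\xi_r^2\le C\log n/n$.

**Lemma 2.2.** *There is an $\mathcal M$-measurable $\Lambda_0$ with $\log n\le\Lambda_0\prec1$ such that, with $\epsilon=\Lambda_0/\sqrt n$, the following bounds and their mirror versions hold for all $t,t',r$:*
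$$|R(t')-R(t)-n(t'^2-t^2)|\le\Lambda_0\big(1+\sqrt{n|t'^2-t^2|}\big),\tag{5}$$
$$|\hat u(t)-t|\le\epsilon,\qquad|\hat u(t)^2-t^2|\le\epsilon t\sqrt{1-t}+\epsilon^2,$$
$$|J_r|\le\Lambda_0\xi_r,\qquad|h(t)-nq(t)|\le\Lambda_0\big(1+\sqrt{nq(t)}\big).$$
*Moreover, $1/h_i\le\Lambda/(1+nq(\beta_i))$, $H:=\sum_i1/h_i\prec1$ and $\nu(\hat\chi_0)\prec1$.*

*Proof.* The $b_j^2$ are i.i.d. uniform. Bernstein's inequality on the grid $t^2\in n^{-1}\mathbb Z$ and monotonicity give (5). Apply (5) to $[0,t]$, $[t,1]$ and $J_r$, and use $h=n-R-L+O(1)$. After enlarging $\Lambda_0$, this gives the next four bounds.

The bound on $1/h_i$ follows because $h_i\ge1$, and (4) then gives $H\prec1$. Finally, $\hat c(a,b)=0$ forces $a,1-b\le\epsilon$, and Bernstein's inequality gives $\sup_y\nu(a\le y,\,1-b\le y)/(1+ny^2)\prec1$. ∎

Consider the filtration that reveals all the $a_j$ at time $0$ and each $b_j$ at time $b_j$. In this filtration,
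$$M(t)=\#\{j:b_j\le t\}-\int_0^t\frac{h(y)}{1-y}\,dy$$
is a martingale.

**Lemma 2.3.** *Let $F$ be a bounded predictable process on $[0,1]$ with values in a Euclidean space.*

*(a) If $\sup|F|+(n\int|F|^2t\,dt)^{1/2}\prec\kappa$, then $\int F\,dM\prec\kappa$ and $\int F\,d(R-nt^2)\prec\kappa$.*

*(b) If $\sum_r\xi_r^2\sup_{J_r}|F|^2\prec\kappa^2$, then $\int F\,d(\hat u-t)\prec\kappa$. In particular, $\sum_{r<n}\phi(r)(|J_r|-\xi_r)\prec\kappa$ whenever $\phi$ depends only on the left endpoints and $\sum_r\phi(r)^2\xi_r^2\prec\kappa^2$.*

*Proof.* (a) Let $t_*=\max\{\beta_n,1-1/n\}$ and $g(t)=(1-\min\{t,t_*\})^{-1/2}$. Then $\int g^2\prec1$. By Lemma 2.2, and since $h=0$ beyond $t_*$,
$$\Big|\frac{h(t)}{1-t}-2nt\Big|\le\Lambda\big(\sqrt{nt}\,g(t)+g(t)^2\big).$$
Hence $\int|F|^2h/(1-t)\,dt\prec\kappa^2$, and (3) bounds $\int F\,dM$. By the same display and Cauchy–Schwarz, the two integrals in (a) differ by $O_\prec(\kappa)$.

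(b) Write
$$\int F\,d(\hat u-t)=\int F\xi_R\,d(R-nt^2)+\int F(2nt\xi_R-1)\,dt.$$
Since $n\int_{J_r}t\,dt\le\Lambda$, part (a) applies to the first term. On $J_r$ we have $|2nt\xi_r-1|\le\Lambda(r+1)^{-1/2}$. Together with $|J_r|\le\Lambda\xi_r$ and Cauchy–Schwarz, this bounds the second term. ∎

We next extract the part of a statistic $\nu(f)$ that does not depend on the pairing. For bounded $f$ on $\mathcal T$, define
$$f_1(a)=\frac1{1-a}\int_a^1f(a,y)\,dy,\quad f_2(b)=\frac1b\int_0^bf(y,b)\,dy,\quad K_f(t)=\frac1{t(1-t)}\int_0^t\!\!\int_t^1f(a,b)\,db\,da,$$
$$\rho_f(a,t)=f(a,t)-\frac1{1-t}\int_t^1f(a,y)\,dy-f_2(t)+K_f(t),$$
$$\sigma_f(a,b)=-K_f(b)-\int_a^b\frac{f_2(t)-K_f(t)}{1-t}\,dt,\qquad \Pi f(a,b)=f_1(a)+f_2(b)+\sigma_f(a,b).$$

**Lemma 2.4.** *The function $\Pi f$ is the orthogonal projection of $f$ in $L^2(\mu)$ onto sums of a function of $a$ and a function of $b$. Moreover,*
$$\int_0^t\rho_f(a,t)\,da=0,\qquad (f-\Pi f)(a,b)=\rho_f(a,b)-\int_a^b\frac{\rho_f(a,t)}{1-t}\,dt.\tag{6}$$
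*If $|f|\le1$, then $|\partial_a\sigma_f|\le2/(1-a)$ and $|\partial_b\sigma_f|\le2/b$ on $(0,1)^2$, and $|\Pi f|\le6$ on $\mathcal T$.*

*Proof.* The first identity is immediate. For the second, the function $\bar f(a,t)=(1-t)^{-1}\int_t^1f(a,y)\,dy$ satisfies $\partial_t\bar f=(\bar f-f)/(1-t)$, and we integrate this from $a$ to $b$. By (6) and Fubini's theorem, $f-\Pi f$ integrates to zero in each variable. Thus $\Pi f$ is the projection.

We have
$$\big(t(1-t)K_f\big)'=(1-t)f_1-tf_2.\tag{7}$$
It follows that
$$\partial_a\sigma_f=\frac{(f_2-K_f)(a)}{1-a},\qquad\partial_b\sigma_f=-\frac{(f_1-K_f)(b)}b,\qquad\sigma_f(t,t)=-K_f(t).$$
These formulas are compatible with the reflection and give the derivative bounds. Integrating from $(t,t)$, where $t$ is the point of $[a,b]$ nearest to $1/2$, gives $|\sigma_f|\le1+4\log2<4$. ∎

Call a random function $f$ *local* if $f(a,b)$ is a bounded deterministic function of $(a,b,R(a),L(b))$, with values in a Euclidean space. Say that $f$ has *small margins* if
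$$\sup|f_1|+\sup|f_2|+\big(n\mu(|f_1|^2+|f_2|^2)\big)^{1/2}\prec1.$$
Put
$$\tilde\rho_f(t)=\frac1{h(t)}\sum_{j\in O(t)}\rho_f(a_j,t),\qquad U(f)=\sum_{i=1}^n\big(\rho_f(\alpha_i,\beta_i)-\tilde\rho_f(\beta_i)\big),$$
with $\tilde\rho_f(t)=0$ if $h(t)=0$. Given $\mathcal M$, the summands of $U(f)$ are martingale differences.

**Lemma 2.5.** *Let $f$ be local, and let $m(b)=\min\{1/b,\,1+nb\}$.*

*(a) If $|f(a,b)|^2\le\Lambda m(b)$, then $\sum_i|\tilde\rho_f(\beta_i)|^2\prec1$ and $\nu(f-\Pi f)=U(f)+O_\prec(1)$.*

*(b) If $f$ has small margins, then $(\nu-n\mu)(\Pi f)\prec1$, and $|\sigma_f(a,b)|\le\Lambda(nq(b))^{-1/2}$ on $\mathcal T$.*

*(c) If both hypotheses hold, then $(\bar\nu-n\mu)(f)\prec1$.*

*Proof.* (a) The process $\tilde\rho_f$ is predictable, and (6) gives $\nu(f-\Pi f)=U(f)+\int\tilde\rho_f\,dM$. The hypothesis gives $|\rho_f(a,t)|^2\le\Lambda m(t)$.

Fix $t$, and condition on $O(t)$ and on all intervals outside $O(t)$. This determines $R$ on $[0,t]$ and $L$ on $[t,1]$, and hence the function $\rho_f(\cdot,t)$. The $a_j$ with $j\in O(t)$ are then i.i.d. uniform on $(0,t)$. By (3) and (6),
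$$Y_t:=\frac{\sqrt{h(t)}\,|\tilde\rho_f(t)|}{\sup_a|\rho_f(a,t)|}\prec1,$$
with $0/0=0$. Conditioning also on $b_j$ gives $Y_{b_j}\prec1$ in the same way. Therefore Lemma 2.2 and (4) give
$$\sum_j|\tilde\rho_f(b_j)|^2\le\Lambda\max_jY_{b_j}^2\sum_j\frac{m(b_j)}{1+nq(b_j)}\prec1.$$
This also bounds the jumps of $\int\tilde\rho_f\,dM$. Its predictable variation is at most $\Lambda\int Y_t^2\,1\{h(t)>0\}\,q(t)^{-1}dt$. This is $O_\prec(1)$ by Minkowski's inequality, because $P(h(t)>0)\le nq(t)$. Now apply (3).

(b) Integrate (7) from the nearer end of $[0,1]$ and use Cauchy–Schwarz. This gives $|K_f(t)|\le\Lambda\min\{1,(nq(t))^{-1/2}\}$. We have
$$(\nu-n\mu)(\Pi f)=(\nu-n\mu)(f_1)+\int(f_2-K_f)\,dM.$$
The processes $f_2$ and $K_f$ are predictable, and $f_1$ is predictable in the mirror filtration. So Lemma 2.3(a) and its mirror version bound both terms.

For $\sigma_f$, insert the bound on $K_f$ into the definition. In the integral of $|f_2|/(1-t)$, use the supremum bound on $[0,1/n]$ and Cauchy–Schwarz on the rest.

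(c) Take conditional expectations given $\mathcal M$, and use $E[U(f)\mid\mathcal M]=0$ and $\mu(\Pi f)=\mu(f)$. ∎

**Lemma 2.6.** *The function $\hat\chi_k-\chi_k$ has small margins, uniformly in $k$.*

*Proof.* Let $s=k/n$. Since $|\hat u(t)-t|\le\epsilon$,
$$(\chi_k)_2(b)=1\wedge\frac{\sqrt{(s-(1-b)^2)_+}}b,\qquad(\hat\chi_k)_2(b)=\Big(1\wedge\frac{\sqrt{(s-\hat v(1-b)^2)_+}}b\Big)+O\Big(\frac\epsilon b\Big).\tag{8}$$
Both functions lie in $[0,1]$. By (2) and Lemma 2.2, their difference is at most
$$\min\Big\{1,\frac{C\epsilon}b\Big\}+\frac{C\epsilon(1-b)}{\sqrt{b\,(|s-(1-b)^2|+\epsilon^2)}}.$$
The square of this bound has integral at most $C\epsilon^2\log n$ against $b\,db$. The other margin is the mirror version. ∎

## 3 The Degree Distribution

Lemmas 2.5 and 2.6 give the decomposition
$$\nu(\hat\chi_k)=n\mu(\hat\chi_k)+(\nu-n\mu)(\Pi\chi_k)+U(\hat\chi_k)+O_\prec(1).\tag{9}$$
The first two terms depend only on the positions of the endpoints. The third carries the randomness of the pairing.

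### 3.1 Effect of the Endpoints

Define
$$\ell_s(a,b)=\int_{\Theta(s)}\big(1\{b<\sqrt s\sin\theta\}+1\{1-a<\sqrt s\cos\theta\}\big)\,d\theta,$$
$$\Gamma(y,e)=(y+e)_+-y_+-e\,1\{y>0\}.$$
Thus $\Gamma(y,e)$ equals $(y+e)_+$ for $y\le0$ and $(y+e)_-$ for $y>0$. It is positively homogeneous and 1-Lipschitz in $e$, and $0\le\Gamma(y,e)\le|e|\,1\{|y|\le|e|\}$.

**Theorem 3.1.** *Let $s=k/n$, $x=1-s$ and $\eta(t)=h(t)/n-q(t)$. Uniformly in $k$,*
$$n\mu(\hat\chi_k)=n\mu(\chi_k)-(\nu-n\mu)(\ell_s)-2n\int_0^1\Gamma\big(q(t)-x,\eta(t)\big)\,dt+O_\prec(1).$$

*Proof.* Put $u_1=\sqrt s\sin\vartheta(s)\le\sqrt{s/2}$ and $\Phi(y)=\min\{u_1,\sqrt{(s-y)_+}\}$. Let $Q(y)$ be the length of $\{v\in[0,1]:\hat v(v)^2\le y\}$, and let $\varsigma(y)=Q(y)-\sqrt{y_+}$. The function $\varsigma$ depends only on the left endpoints, and $|\varsigma(y)|\le\epsilon$ for $y\le1$.

*Step 1: two stochastic estimates.* We claim that
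$$\sum_{r<nu_1^2}\varsigma(s-r/n)(|J_r|-\xi_r)\prec\frac1n,\qquad\int_0^1\big(\Phi(\hat v^2)-\Phi(v^2)\big)\,d(\hat v-v)\prec\frac1n.\tag{10}$$
The first bound is Lemma 2.3(b). For the second we check the hypothesis of its mirror version. If $\sqrt s\le C\epsilon$, the integrand is $O(\epsilon)$. Otherwise it vanishes unless $l=n\hat v^2$ lies in $[k/4,2k]$. In that range it is at most $\Lambda\sqrt{s/(1+|k-l|)}$ by (2), and $\xi_l^2\le C/(nk)$. So the hypothesis holds with $\kappa=1/n$.

The rest of the proof is pathwise. If $\sqrt s\le C\epsilon$, every term in the theorem is $O(n\epsilon^2)$. So assume $\sqrt s>C\epsilon$ with $C$ large.

*Step 2: reduction to one half.* Use the coordinates $u=a$, $v=1-b$ on the half $0\le u\le1/2$, $u\le v\le1-u$. Put
$$w(u)=\sqrt{(s-u^2)_+},\qquad\hat w(u)=Q(s-\hat u(u)^2),\qquad e=\hat w-w.$$
In this half, the set $\{\hat c\le k\}$ has area $\int_0^{1/2}[(\hat w-u)_+-(\hat w+u-1)_+]\,du$. Subtracting the area of $\{c\le s\}$ leaves
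$$\int_0^{u_1}e\,du+\int_0^{1/2}\Gamma(w-u,e)\,du-\int_0^{1/2}\Gamma(w+u-1,e)\,du.\tag{11}$$
For $u\le0.8\sqrt s$ we have $|e|\le C\epsilon$. For larger $u$, both $w$ and $\hat w$ are less than $u$, so both $\Gamma$ terms vanish. Since $(w-u)'\le-1$, the middle integral is $O(\epsilon^2)$.

*Step 3: the last integral.* Let $y(u)=q(u)-x=s-u^2-(1-u)^2$ and $\mathcal E=\{u\le1/2:|y(u)|\le C\epsilon\}$. Both $\Gamma(w+u-1,e)$ and $\Gamma(y,\eta)$ vanish outside $\mathcal E$. On $\mathcal E$ we have $w,\hat w=1-u+O(\epsilon)$ and $L(1-\hat w)+R(u)=k+O(1)$. Compare $L(1-\hat w)$ with $L(u)$ by the mirror version of (5). This gives
$$2(1-u)(\hat w+u-1)=y+\eta+O(\epsilon^{3/2}).$$
Also, $w+u-1$ has the sign of $y$. Hence $2(1-u)\Gamma(w+u-1,e)=\Gamma(y,\eta)+O(\epsilon^{3/2})$ on $\mathcal E$. Since $|\mathcal E|\le C\sqrt\epsilon$ and $\int_{\mathcal E}(1-2u)\,du\le C\epsilon$, the last integral in (11) equals $\int_0^{1/2}\Gamma(y,\eta)\,du+O(\epsilon^2)$.

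*Step 4: the first integral.* The set $\{\hat u<u_1\}$ differs from $[0,u_1]$ by length at most $\epsilon$. Also, $\varsigma$ changes by at most $\Lambda/(n\sqrt s)$ over a step $1/n$ in $[s/2,s]$. So the first bound in (10) gives
$$\int_0^{u_1}\varsigma(s-\hat u^2)\,du=\int_0^{u_1}\varsigma(s-u^2)\,du+O_\prec(1/n).$$
By Fubini's theorem, the integral on the right equals $\int_0^1(\Phi(\hat v^2)-\Phi(v^2))\,dv$. The function $\Phi$ is constant on $[0,s/2]$ and has variation at most $\sqrt s$. Hence
$$\int\Phi(\hat v^2)\,d\hat v=\sum_{l<n}\Phi(l/n)\xi_l=\int_0^1\Phi(v^2)\,dv+O(1/n).$$
The second bound in (10) and integration by parts now give
$$\int_0^{u_1}\varsigma(s-\hat u^2)\,du=\int\Phi(v^2)\,d(v-\hat v)+O_\prec(1/n)=-\int_0^{u_1}(\hat v(w)-w)\,du+O_\prec(1/n).$$
For $u\le u_1$, Taylor's formula gives
$$\hat v(w)-w=\frac{\hat v(w)^2-w^2}{2w}+O\Big(\frac{\epsilon^2}{\sqrt s}\Big),\qquad\sqrt{s-\hat u^2}-w=-\frac{\hat u^2-u^2}{2w}+O\Big(\frac{\epsilon^2}{\sqrt s}\Big).$$
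Substituting $u=\sqrt s\sin\theta$, so that $du/w=d\theta$, we obtain
$$2\int_0^{u_1}e\,du=-\int_0^{\vartheta(s)}\big(\hat u(u)^2-u^2+\hat v(w)^2-w^2\big)\,d\theta+O_\prec(1/n).$$
The same integral taken over all of $\Theta(s)$ is $(\nu/n-\mu)(\ell_s)$. Multiplying (11) by $2n$ and adding the mirror half completes the proof. ∎

### 3.2 Effect of the Pairing

We need a dyadic embedding. For $y=(y_0,\dots,y_n)$, put $y_{-1}=0$. Let $\mathcal Dy$ be the vector of the sums $\sum_{k\in I}(y_k-y_{k-1})$ over all dyadic blocks $I\subset\{0,\dots,n\}$. There are fixed vectors $e_k$ such that
$$|\mathcal Dy|\le C\sqrt{\log n}\sum_k|y_k-y_{k-1}|,\qquad y_k=\langle e_k,\mathcal Dy\rangle,\qquad|e_k|\le C\sqrt{\log n}.\tag{12}$$

Write $\hat r_k=\hat\chi_k-\Pi\hat\chi_k$ and $r_k=\chi_k-\Pi\chi_k$. A *white noise* with intensity $\lambda$ is a centered Gaussian process $W$ with $EW(f)W(g)=\lambda(fg)$. All couplings in this subsection are made conditionally on $\mathcal M$. They are joined by the gluing lemma, using independent auxiliary variables.

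**Lemma 3.2.** *Given $\mathcal M$, the pairing can be coupled with a white noise $W_1$ of intensity $\bar\nu$ so that $\max_k|U(\hat\chi_k)-W_1(\hat r_k)|\prec1$.*

*Proof.* Write $\rho_k=\rho_{\hat\chi_k}$ and $X=\mathcal D(\rho_k)_k$. Each of the four terms of $\rho_k$ is monotone in $k$ and bounded by one, so $|X|\le C\sqrt{\log n}$. In Steps 1 and 2, all expectations are conditional on $\mathcal M$. We check the hypotheses of Lemma A.1 for $Z=\mathcal D(U(\hat\chi_k))_k$, with covariance matrix $\Sigma$.

*Step 1: exchangeable pairs.* Let $\omega$ be the pairing and $\mathcal G_i=\sigma(\alpha_1,\dots,\alpha_i)$. Choose $\alpha_i'$ uniformly from $\mathcal O_i$, and obtain $\omega^i$ by exchanging the partners of $\alpha_i$ and $\alpha_i'$. The exchange is a bijection between the completions of the two choices. Hence $(\omega,\omega^i)$ is exchangeable given $\mathcal G_{i-1}$. Also, the law of $\omega^i$ given $\mathcal G_i$ is that of $\omega$ given $\mathcal G_{i-1}$.

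The vector $\zeta_i=X(\alpha_i,\beta_i)-X(\alpha_i',\beta_i)$ is antisymmetric, and $Z=\sum_iE[\zeta_i\mid\omega]$. Moreover,
$$U(\hat\chi_k)=\nu(\tilde r_k),\qquad\tilde r_k(a,b)=\rho_k(a,b)-\sum_{i:\,a<\beta_i\le b}\frac{\rho_k(a,\beta_i)}{h_i}.$$
So $Z(\omega)-Z(\omega^i)$ depends only on the two intervals exchanged. Its norm is at most $B=C(1+H)\sqrt{\log n}$.

*Step 2: concentration.* Fix a vector $w$, and put $d_{i\alpha}=\langle w,X(\alpha_i,\beta_i)-X(\alpha,\beta_i)\rangle$. Then $|d_{i\alpha}|\le d_*:=C\sqrt{\log n}\,|w|$. Consider
$$T=\sum_i\frac1{h_i}\sum_{\alpha\in\mathcal O_i}d_{i\alpha}\Phi_{i\alpha},\qquad V=\sum_i\frac1{h_i}\sum_{\alpha\in\mathcal O_i}d_{i\alpha}^2,$$
where $|\Phi_{i\alpha}|\le1$ and $\Phi_{i\alpha}$ depends only on the two intervals starting at $\alpha_i$ and $\alpha$. The variables $T$ of Lemma A.1 have this form.

Let $I_\alpha$ be the sum of $|d_{i\alpha'}|/h_i$ over all terms that involve the interval starting at $\alpha$. The weights $1/h_i$ of these terms add up to at most $1+H$. Hence
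$$I_\alpha\le(1+H)d_*,\qquad\sum_\alpha I_\alpha^2\le2(1+H)V.$$
The $i$th martingale difference of $T$ is $E[T(\omega)-T(\omega^i)\mid\mathcal G_i]$. Only terms involving the exchanged intervals change. So this difference has norm at most $4(1+H)d_*$. By exchangeability, its conditional second moment is at most $8E[I_{\alpha_i}^2+I_{\alpha_i'}^2\mid\mathcal G_{i-1}]$. Furthermore,
$$\sum_iE[I_{\alpha_i}^2+I_{\alpha_i'}^2\mid\omega]\le2(1+H)^2V.$$
We use (3) and the inequality $\|\sum_iE[Y_i\mid\mathcal G_{i-1}]\|_p\le p\|\sum_iY_i\|_p$ for $Y_i\ge0$ (Burkholder, Davis and Gundy, 1972). They give
$$\|T-ET\|_p\le Cp^3(1+H)\big(\|V\|_p^{1/2}+d_*\big).$$
The variable $V/d_*$ is itself of the form $T$. Applying the last bound to it yields $\|V\|_p\le2EV+Cp^6(1+H)^2d_*^2$. Since $Z$ is a sum of martingale differences, $EV=2\langle w,\Sigma w\rangle$.

Thus Lemma A.1 applies. By (12), the vector $(U(\hat\chi_k))_k$ is coordinatewise within $O_\prec(1)$ of a conditionally Gaussian vector with the same conditional covariance.

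*Step 3: the covariance.* That covariance is
$$\bar\nu(\rho_k\rho_l)-E\Big[\sum_i\tilde\rho_k(\beta_i)\tilde\rho_l(\beta_i)\,\Big|\,\mathcal M\Big].$$
On the interval starting at a fixed $\alpha$, the value of $\tilde r_k$ is the martingale sum
$$\sum_i\rho_k(\alpha,\beta_i)\big(1\{\alpha_i=\alpha\}-1\{\alpha\in\mathcal O_i\}/h_i\big).$$
Therefore $\bar\nu(\tilde r_k\tilde r_l)=\bar\nu(\rho_k\rho_l)-\bar\nu(\rho_k\rho_l/h(b))$.

In both covariance formulas the subtracted matrix is positive semidefinite. Its diagonal entries are $O_\prec(1)$, by Lemmas 2.5(a) and 2.2 respectively. So each of the two Gaussian laws becomes the one with covariance $\bar\nu(\rho_k\rho_l)$ after adding an independent Gaussian vector with coordinates $O_\prec(1)$. This couples $U(\hat\chi_k)$ with $W_1(\tilde r_k)$ to within $O_\prec(1)$.

Finally, (6) gives
$$(\hat r_k-\tilde r_k)(z_j)=\int\frac{1\{j\in O(t)\}\,\rho_k(a_j,t)}{h(t)}\,dM(t).$$
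As a vector indexed by $j$, the integrand has squared norm at most $C/h(t)$. The integral therefore has bounded jumps and predictable variation at most $C\log(1/(1-\beta_n))\prec1$. By (3), $\nu((\hat r_k-\tilde r_k)^2)\prec1$. The same then holds for $\bar\nu$, so $W_1(\hat r_k-\tilde r_k)\prec1$. ∎

The law of $W_1(\hat r_k)$ still depends on the endpoints. To remove this dependence, we compare $\bar\nu$ with $n\mu$ one degree at a time.

For $z=(a,b)$, put $\hat z=(\hat u(a),1-\hat v(1-b))$, so that $c(\hat z)=\hat c(z)/n$. Let $\check z$ be the point with the same polar angle as $z$ and with $c(\check z)=\lceil nc(z)\rceil/n$. Let $\mu_1$ be the image of $\bar\nu$ under $z\mapsto\hat z$, and $\mu_2$ the image of $n\mu$ under $z\mapsto\check z$. Both measures are carried by the *levels* $\{c=j/n\}$. We treat the half-levels $A_j=\{c=j/n,\ \theta\le\pi/4\}$. The remaining half-open arcs are handled by reflection.

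For $1\le j<n$, put
$$x_j=1-j/n,\qquad\vartheta_j=\vartheta(j/n),\qquad\eta_j=j^{-1/2}+(1+|j-n/2|)^{-1/2}.$$
Let $\delta_j$ be the least number $\delta\ge1/n$ such that, for $i=1,2$ and all $t\in[0,\pi/4]$,
$$\big|\mu_i(A_j\cap\{\theta\le t\})-\min\{t,\vartheta_j\}\big|\le\delta,\qquad\mu_i(A_j\cap\{\theta>\vartheta_j+\delta\})=0.$$

**Lemma 3.3.** *On $A_j$, both measures are carried by $\{\theta\le\vartheta_j+\Lambda\eta_j\}$, and $\sum_j\delta_j^2\prec1$. Further, fix a constant $C_1\ge1$, let $n^{-1/2}\le x\le1/(8C_1)$, and put $\mathcal J=\{j:|x_j-x|\le4C_1x^2\}$. Then*
$$\tau\sum_{j\in\mathcal J}\delta_j^2\prec1,\qquad\text{where }\tau=\min\{1/x,\,nx^2\}.$$

*Proof.* Take either the weights $\tau_j=1$ or the weights $\tau_j=\tau1\{j\in\mathcal J\}$. In both cases $\sum_j\tau_j\eta_j^2\le C\log n$. By (2), the discrepancies of $\mu_2$ are $O(\eta_j)$. It remains to treat $\mu_1$.

*Step 1: the image of $n\mu$ under $z\mapsto\hat z$.* Let $r_0\le j/2$. Apply Lemma 2.3(b) and then its mirror version. Since $n^2\sum_{r\le j/2}\xi_r^2\xi_{j-r}^2\le C\log n/j$, we get
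$$2n\sum_{r\le r_0}|J_r||J'_{j-r}|=2n\sum_{r\le r_0}\xi_r\xi_{j-r}+O_\prec(j^{-1/2})=\arcsin\sqrt{r_0/j}+O_\prec(j^{-1/2}).$$
The left side is $2n$ times the area of the set of $z\in[0,1]^2$ for which $\hat z$ lies on $A_j$ with angle at most $\arcsin\sqrt{r_0/j}$. Consecutive values of this angle differ by $O(j^{-1/2})$.

If $\hat z\in A_j$ has angle $\theta$, then $a+1-b=\sqrt{j/n}\,(\sin\theta+\cos\theta)+O(\epsilon)$. By (2), the condition $a<b$ holds when $\theta<\vartheta_j-\Lambda\eta_j$ and fails when $\theta>\vartheta_j+\Lambda\eta_j$. This proves the claim about supports. It also shows that the image of $n\mu$ has discrepancy at most $\Lambda\eta_j$ on $A_j$.

*Step 2: from $n\mu$ to $\bar\nu$.* Define a local function $f$ with one block of coordinates for each level. If $\hat c(a,b)=j$, the only nonzero block of $f(a,b)$ is the $j$th, and it equals
$$\sqrt{\tau_j}\;1\{R(a)\le L(b)\}\;\mathcal D\big(1\{R(a)\le r\}\big)_r .$$
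By (12),
$$\sum_j\tau_j\max_{r\le j/2}\big|(\bar\nu-n\mu)(\hat c=j,\ R(a)\le r)\big|^2\le C\log n\,|(\bar\nu-n\mu)(f)|^2.$$
So it suffices to check the hypotheses of Lemma 2.5(c).

For fixed $b$, the values of $f$ on different sets $J_r$ are orthogonal, and $\sum_r|J_r|^2\le\Lambda/n$. Hence
$$|f_2(b)|^2\le\Lambda\max_j\tau_j\cdot\min\{1,1/(nb^2)\},\tag{13}$$
and the mirror bound holds for $f_1$. This settles the case $\tau_j=1$.

For the second choice of weights, consider a point of the support of $f$. There $x_j\asymp x$, $L(b)\ge0.4n$ and $h(b)\le n-j\le n-L(b)$. By Lemma 2.2, $b\le1/2$ and $b\asymp x$. So $|f|^2\le\Lambda m(b)$.

Next, $R(a)\le n(b+\epsilon)^2\le\Lambda nx^2$. Thus $L(b)=j-R(a)$ takes at most $\Lambda nx^2$ values $l$, each with $|J'_l|\le\Lambda/n$. Orthogonality gives $|f_1|^2\le\Lambda\tau x^2/n\le\Lambda/n$. The function $f_2$ is supported on a set of length at most $\Lambda x^2$ on which $b\asymp x$. By (13), $|f_2|^2\le\Lambda\tau/(nx^2)\le\Lambda$ and $n\mu(|f_2|^2)\le\Lambda\tau x\le\Lambda$. So $f$ has small margins. ∎

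**Lemma 3.4.** *Given $\mathcal M$, the white noise $W_1$ can be coupled with a white noise $W_2$ of intensity $n\mu$ so that $\max_k|W_1(\hat r_k)-W_2(r_k)|\prec1$.*

*Proof.* *Step 1: the coupling.* Call level $j$ *regular* if $j\ge1$ and $x_j\ge\Lambda_1/\sqrt n$. Here $\Lambda_1\ge6\Lambda_0$ is $\mathcal M$-measurable and $\Lambda_1\prec1$. By Lemma 3.3 we can take it so large that, on every regular $A_j$, both $\mu_i$ are carried by the arc $\theta\le\min\{\pi/4,3\vartheta_j\}$.

The other levels have total mass $O_\prec(1)$. For $\mu_2$ this follows from $F^*(x)\asymp x^2$. For $\mu_1$, level $0$ is covered by Lemma 2.2. If $n-\hat c(a,b)<\Lambda_1\sqrt n$, then $h<\Lambda_1\sqrt n$ throughout $[a,b]$. Both endpoints are then within $\Lambda/\sqrt n$ of the same end of $[0,1]$, and (5) bounds the mass. Since $|\hat r_k|,|r_k|\le7$, these levels contribute $O_\prec(1)$ under any coupling.

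On a regular $A_j$, let $m_i$ be the mass of $\mu_i$, and let $Q_i$ be the quantile function of the angle under $\mu_i/m_i$. Realize the image of $W_i$ on $A_j$ as
$$g\longmapsto\sqrt{m_i}\int_0^1g(Q_i(y))\,dB_j(y),\qquad i=1,2,$$
with the same Brownian motion $B_j$ for both values of $i$. Use independent Brownian motions for different half-levels. This coupling does not depend on $k$.

*Step 2: regularity along a level.* Fix $k$, and put $s=k/n$, $x=1-s$ and $f=\chi_k$. Extend $r_k=f-f_1-f_2-\sigma_f$ beyond $\mathcal T$ by (8), its mirror version and the formula for $\sigma_f$. Let $g(\theta)$ be its restriction to the arc of Step 1. On this arc,
$$\theta\le Cx_j,\qquad a\le\min\{Cx_j,1/\sqrt2\},\qquad b\asymp x_j,\qquad|db/d\theta|\le Cx_j.$$
By (8), there is a constant $C_1\ge1$ such that $f_2=f$ on the whole arc whenever $|x-x_j|>C_1x_j^2$. Call $j$ *critical* if $|x-x_j|\le C_1x_j^2$ and $x_j\le1/(16C_1)$. Put $\kappa_j=1$ for critical $j$ and $\kappa_j=x_j$ otherwise. We claim that, for two angles $\theta_1,\theta_2$ on the arc,
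$$|g|\le C\kappa_j,\qquad|g'(\theta)|\le C\kappa_j\sum_{i=1,2}\big(x_j|\theta-\theta_i|\big)^{-1/2}.\tag{14}$$

Along the arc, $f$ is constant and $\sigma_f$ has bounded derivative by Lemma 2.4. The square roots in $f_1$ and $f_2$ have the form $\sqrt{\phi(\theta)_+}$, where $\phi(\theta)=\text{const}\pm(j/n)\sin^2\theta$. If $\theta_i$ minimizes $|\phi|$ on the arc, then $|\phi(\theta)|\ge(j/n)|\sin^2\theta-\sin^2\theta_i|$. So the square root has derivative at most $C\sqrt{x_j/|\theta-\theta_i|}$. It is divided by $1-a\asymp1$ in $f_1$ and by $b\asymp x_j$ in $f_2$. For noncritical $j$, either $f_2$ is constant on the arc or $x_j\asymp1$. This proves the bound on $g'$, and hence $|g|\le C$.

It remains to show that $|g|\le Cx_j$ when $j$ is noncritical and $x_j$ is small. In that case $g=-(f_1+\sigma_f)$. For fixed $b$, the function $f_1+\sigma_f$ has mean zero over $a\in(0,b)$, since this is true of both $r_k$ and $f-f_2$. Its oscillation over $0\le a\le Cx_j$ is $O(x_j)$. This proves (14).

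*Step 3: moving points to the levels.* Suppose $\hat z$ is on a regular level. Then $b,1-a\ge2\epsilon$ and $\hat\chi_k(z)=f(\hat z)$. By (8) and its mirror version, the margins of $\hat\chi_k$ at $z$ differ from those of $f$ at $\hat z$ by $O(\epsilon/b+\epsilon/(1-a))$. By Lemma 2.4, the same bound holds for $\sigma_f(z)-\sigma_f(\hat z)$. Lemmas 2.6 and 2.5(b) bound $\sigma_{\hat\chi_k-f}(z)$. Altogether,
$$|\hat r_k(z)-r_k(\hat z)|^2\le\Lambda\Big[\Big(1\wedge\frac1{nb^2}\Big)+\Big(1\wedge\frac1{n(1-a)^2}\Big)+\Big(1\wedge\frac1{n(1-b)}\Big)\Big].$$
The same bound holds for $|r_k(z)-r_k(\check z)|^2$, since $z\mapsto\check z$ changes $a^2$ and $(1-b)^2$ by at most $1/n$.

Each term on the right depends on one endpoint. By (4), the right side has integral $O_\prec(1)$ under $\bar\nu$, and direct integration gives the same under $n\mu$. So it suffices to compare the two image noises at $r_k$.

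*Step 4: the error variance.* By the definition of $\delta_j$, we have $|m_i-\vartheta_j|\le\delta_j$ and $|Q_i(y)-\vartheta_jy|\le3\delta_j$. (If $m_i=0$, take $Q_i(y)=\vartheta_jy$.) By (14), for $|\theta'-\theta|\le3\delta_j$,
$$|g(\theta')-g(\theta)|\le C\kappa_j\delta_j\sum_{i=1,2}\big(x_j(|\theta-\theta_i|+\delta_j)\big)^{-1/2}.$$
Since $\vartheta_j\asymp x_j$, it follows that
$$\int_0^1\big(\sqrt{m_i}\,g(Q_i(y))-\sqrt{\vartheta_j}\,g(\vartheta_jy)\big)^2dy\le C\min\Big\{\frac{\kappa_j^2\delta_j^2\log n}{x_j},\ x_j+\delta_j\Big\}.$$
The second bound in the minimum uses only $|g|\le C$.

We sum over regular levels using Lemma 3.3. The noncritical levels give at most $C\log n\sum_j\delta_j^2\prec1$. If a regular critical level exists, then $x$ is in the range of Lemma 3.3 and all critical levels lie in $\mathcal J$. For $x\ge n^{-1/3}$ we have $\tau=1/x$, and the first bound sums to $O_\prec(1)$. For $x<n^{-1/3}$ we have $\tau=nx^2$, and the second bound sums to at most
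$$Cnx^3+C\Big(nx^2\sum_{j\in\mathcal J}\delta_j^2\Big)^{1/2}\prec1.$$
So the difference of the image noises at $r_k$ is conditionally Gaussian with variance $O_\prec(1)$. ∎

### 3.3 Strong Approximation

Let $\mathbb B$ be the centered Gaussian process with $E\,\mathbb B(f)\mathbb B(g)=\mathrm{Cov}_\mu(f,g)$. Define
$$\psi_x=\ell_{1-x}-1\{c\le1-x\},\qquad\mathbb G(x)=\mathbb B(\psi_x),\qquad\mathbb H(t)=\mathbb B(1\{a<t\le b\}),$$
$$S_n(x)=2\int_0^1\Gamma\big(2t(1-t)-x,\ n^{-1/2}\mathbb H(t)\big)\,dt .$$
By (2) and Jensen's inequality, $\mu((\psi_x-\psi_{x'})^2)\le C|x-x'|$. The same bound holds for the increment variances of $\mathbb H$. By Dudley's bound and Gaussian concentration, both processes have continuous versions, with suprema $O_\prec(1)$ and modulus of continuity $O_\prec(n^{-1/2})$ at scale $2/n$.

**Theorem 3.5.** *For each $n\ge3$, the RIG and the pair $(\mathbb G,\mathbb H)$ can be constructed on one probability space so that*
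$$\sup_{0\le x\le1}\big|\hat F_n(x)-F^*(x)-n^{-1/2}\mathbb G(x)-S_n(x)\big|\prec\frac1n.$$
*In particular, there is an absolute constant $C$ such that, for every $p\ge2$, the supremum exceeds $(p\log n)^C/n$ with probability at most $e^{-p}$. Moreover, $S_n\ge0$ and*
$$\sup_x\big(|x-\tfrac12|+n^{-1/2}\big)^{1/2}S_n(x)\prec\frac1n.\tag{15}$$

*Proof.* Consider the two sequences $(\Pi\chi_k-\ell_{k/n})(z)$ and $1\{a<k/n\le b\}$, for $0\le k\le n$. Their total variation in $k$ is at most $C$. For $\Pi\chi_k$, apply Lemma 2.4 to $\sum_k\pm(\chi_k-\chi_{k-1})$. For $\ell_s$, note that each angle $\theta$ contributes two indicators of intervals in $s$.

Let $X(z)$ be the pair of dyadic embeddings of these sequences, and let $Z=(\nu-n\mu)(X)$. Every coordinate of $X$ is a function of $a$ plus a function of $b$, so $Z$ is $\mathcal M$-measurable.

Apply Lemma A.1, replacing $z_i$ by an independent copy $z_i'$ and taking $\zeta_i=X(z_i)-X(z_i')$. Here $T$ is a sum of independent terms with total variance at most $2\langle w,\Sigma w\rangle$. So (3) gives the hypothesis with $B=C\sqrt{\log n}$. We obtain a Gaussian vector $(G_k,G_k')_k$, with the covariance of the left sides below, such that
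$$(\nu-n\mu)(\Pi\chi_k-\ell_{k/n})=G_k+O_\prec(1),\qquad h(k/n)-nq(k/n)=G_k'+O_\prec(1).$$

This vector is a function of the endpoint sets and of an auxiliary variable not used in Section 3.2. The conditional law of $W_2$ given $\mathcal M$ is fixed. Hence $W_2$ is independent of $(G,G')$. Each $r_k$ is orthogonal to all functions of $a$ and all functions of $b$. Comparing covariances, we find that
$$\big(G_k+W_2(r_k),\,G_k'\big)_k\ \overset{d}{=}\ \sqrt n\,\big(-\mathbb G(1-k/n),\,\mathbb H(k/n)\big)_k.$$
Extend the left side to a copy of $(\mathbb G,\mathbb H)$ by its conditional law.

By (5) and the modulus of continuity, $\sup_t|\eta(t)-n^{-1/2}\mathbb H(t)|\prec1/n$. Now combine (9), Theorem 3.1 and Lemmas 3.2 and 3.4. Uniformly over $x=1-k/n$,
$$1-\nu(\hat\chi_k)/n=F^*(x)+n^{-1/2}\mathbb G(x)+S_n(x)+O_\prec(1/n).$$

For general $x$, we have $\hat F_n(x)=1-\nu(\hat\chi_k)/n$ with $k=n-2-\lfloor nx\rfloor$. If this $k$ is negative, we use $k=0$ and $\nu(\hat\chi_0)\prec1$. It remains to shift $x$ by at most $2/n$. This changes $F^*$ and $n^{-1/2}\mathbb G$ by $O_\prec(1/n)$. The same is true of $S_n$. Indeed, $\Gamma(\cdot,e)$ is 1-Lipschitz on each side of zero and bounded by $|e|$, and the shift changes the sign of $q(t)-x$ only on a set of length $O(n^{-1/2})$.

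Finally, put $e=n^{-1/2}(1+\sup|\mathbb H|)$. Then
$$0\le S_n(x)\le2e\,\big|\{t:|q(t)-x|\le e\}\big|\le\frac{Ce^2}{\sqrt{|x-1/2|+e}},$$
which gives (15). ∎

In particular, $\sup_x|\hat F_n(x)-F^*(x)|\prec n^{-1/2}$, which contains the theorem of Gehlot and Laha. Also, $\sqrt n(\hat F_n-F^*)$ converges weakly to $\mathbb G$ in the supremum norm on $[0,1]$. The next result shows that the rates in Theorem 3.5 are sharp and that $S_n$ cannot be omitted.

**Theorem 3.6.** *Fix $1\le\gamma\le\infty$ and put $\beta=\min\{\frac12,\frac14+\frac1{2\gamma}\}$. For all large $n$,*
$$C^{-1}n^{-\beta}\le\inf E\big\|\sqrt n(\hat F_n-F^*)-\mathbb G\big\|_{L^\gamma[0,1]}\le(\log n)^Cn^{-\beta},$$
*where the infimum is over all couplings of the RIG with $\mathbb G$.*

*Proof.* The upper bound follows from Theorem 3.5 by integrating (15).

Let $\gamma\le2$. For $s\le1/4$, the function $\ell_s$ vanishes on $\{c\le1/4\}$. So $\psi_{1-s}$ equals $-1$ on $\{c\le s\}$ and is nonnegative elsewhere. Hence $\mathrm{Var}\,\mathbb G(x)$ is bounded below on $[3/4,7/8]$. The variable $\sqrt n(\hat F_n(x)-F^*(x))$ lies in a fixed translate of $n^{-1/2}\mathbb Z$. The expected distance of $\mathbb G(x)$ from this lattice is at least $C^{-1}n^{-1/2}$. Integrating over $[3/4,7/8]$ gives the lower bound.

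Let $\gamma>2$. If $|x-1/2|\le n^{-1/2}$ and $|t-1/2|\le n^{-1/4}$, then $|q(t)-x|\le3n^{-1/2}$, and $\mathrm{Var}\,\mathbb H(t)=q(t)(1-q(t))$ is bounded below. Hence $ES_n(x)\ge C^{-1}n^{-3/4}$. By Theorem 3.5, for large $n$,
$$\sqrt n\big(E\hat F_n(x)-F^*(x)\big)\ge C^{-1}n^{-1/4}\qquad\text{whenever }|x-1/2|\le n^{-1/2}.$$
Since $\mathbb G$ is centered, Jensen's inequality gives the lower bound under every coupling. ∎

## 4 Test for Randomness

We now return to the RIG-DD statistic $D$. Its limit is
$$D_\infty=\frac1{4\sqrt2}\int_0^1\frac{\mathbb G(x)^2}{F^*(x)}\,dx.$$
The weight $1/F^*(x)\asymp x^{-2}$ is not integrable, so weak convergence in the supremum norm does not suffice to identify this limit. Theorem 3.5 identifies it and also gives a rate.

**Theorem 4.1.** *For i.i.d. continuous observations and $n\ge3$,*
$$\sup_y\big|P(D\le y)-P(D_\infty\le y)\big|\le\frac{C(\log n)^C}{\sqrt n}.$$
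*The variable $D_\infty$ has the law of $\sum_i\lambda_iN_i^2$. Here the $N_i$ are independent standard normal variables, and the $\lambda_i$ are the summable eigenvalues of the kernel*
$$\frac{\mathrm{Cov}_\mu(\psi_x,\psi_y)}{4\sqrt{2F^*(x)F^*(y)}}\qquad\text{on }L^2[0,1].$$

*Proof.* Put $Y=\mathbb G/(2\sqrt{F^*})$. Since $0\le\ell_{1-x}\le4\vartheta(1-x)\le Cx$, we have $\mathrm{Var}\,\mathbb G(x)\le Cx^2$. So $Y$ has bounded variance, and the Karhunen–Loève expansion gives the series.

By restriction to $\{c\le1/4\}$, the functions $\psi_x$ with $3/4<x<1$ are linearly independent modulo constants. Since $\mathbb G$ is continuous, at least two $\lambda_i$ are positive. So $D_\infty$ has a bounded density.

Let $x'=\lceil nx\rceil/n$ and $Y_n(x)=\sqrt n\,\big(\sqrt{\hat F_n(x')}-\sqrt{F^*(x')}\big)$. Then $\sqrt2D=\int Y_n^2$ and $\sqrt2D_\infty=\int Y^2$. Put $\phi(x)=(|x-1/2|+n^{-1/2})^{-1/2}$. Under the coupling of Theorem 3.5,
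$$d(x):=\hat F_n(x')-F^*(x')=n^{-1/2}\mathbb G(x)+O_\prec(\phi(x)/n).$$

For $x\le n^{-1/2}$, we have $Y_n(x)^2\le n|d(x)|\prec1$ and $Y(x)\prec1$. For $x>n^{-1/2}$, we have $d(x)\prec x/\sqrt n$ and $F^*(x')/F^*(x)=1+O(1/(nx))$. The inequality
$$\Big|\sqrt{F+d}-\sqrt F-\frac d{2\sqrt F}\Big|\le\frac{d^2}{2F^{3/2}}$$
then gives $Y_n(x)-Y(x)\prec\phi(x)/(x\sqrt n)$. This bound is $O(1)$, so it also applies to $Y_n(x)^2-Y(x)^2$.

Integration yields $D-D_\infty\prec n^{-1/2}$. Markov's inequality with $p=2\log n$ and the bounded density complete the proof. ∎

Let $c_\alpha$ be the $(1-\alpha)$-quantile of $D_\infty$. The test that rejects randomness when $D>c_\alpha$ has size $\alpha+O((\log n)^C/\sqrt n)$. The threshold $c_\alpha$ depends neither on the sample size nor on the distribution of the data.

## 5 Conclusion

We have described the empirical degree distribution of a random interval graph to within a polylogarithmic number of vertices, uniformly over all degrees. At this accuracy its fluctuations are Gaussian except near degree $n/2$, where the explicit correction $S_n$ is needed. This determines the optimal exponent of Gaussian approximation in every $L^\gamma$ norm and gives the RIG-DD test a limiting null distribution with an error bound. We have not optimized the powers of $\log n$, and we do not claim that the rate in Theorem 4.1 is best possible.

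## Appendix A: A Gaussian Coupling Lemma

This lemma is an auxiliary tool, and we prove the form needed above. The transport along the heat flow is that of Otto and Villani (2000) and Kim and Milman (2012). Controlling it by Stein's method follows Ledoux, Nourdin and Peccati (2015). The use of Hermite expansions and of the symmetry of exchangeable pairs follows Bonis (2020) and Fang and Koike (2023). The formulation with antisymmetric functions is due to Chatterjee (2007).

**Lemma A.1.** *Let $n\ge3$, let $(\omega,\omega^i)$, $1\le i\le n$, be exchangeable pairs, and let $\zeta_i=\zeta_i(\omega,\omega^i)\in\mathbb R^d$ be antisymmetric. Put*
$$Z=Z(\omega)=\sum_iE[\zeta_i\mid\omega],\qquad\Delta_i=Z(\omega)-Z(\omega^i),\qquad\Sigma=\mathrm{Cov}\,Z.$$
*Suppose that $|\zeta_i|,|\Delta_i|\le B$, where $B\ge1$. Suppose also that, for every $w\in\mathbb R^d$, every $p\ge2$ and every measurable map $\Phi$ into a Euclidean unit ball, the variable $T=\sum_iE[\langle w,\zeta_i\rangle\Phi(\Delta_i)\mid\omega]$ satisfies*
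$$\|T-ET\|_p\le(pB)^6\,|(\Sigma+I)^{1/2}w|.$$
*Then there is a vector $G\sim N(0,\Sigma)$, a function of $Z$ and an independent standard Gaussian vector $W$, such that*
$$\|\langle e,Z-G\rangle\|_p\le(pB\log n)^C$$
*for all unit vectors $e$ and all $p\ge2$. The constant $C$ does not depend on $d$.*

*Proof.* Put $Z_t=Z+\sqrt tW$ and $\varrho_t(y)=E[W/\sqrt t\mid Z_t=y]$. Fix $p$, and let $N=\lceil\log n\rceil$ and $t_0=2(2N+1)pB^2$.

*Step 1.* We show that, for $t\ge t_0$,
$$\big\|\langle w,(\Sigma+tI)\varrho_t(Z_t)-Z_t\rangle\big\|_p\le C(pB)^6\sqrt{t_0/t}\;|(\Sigma+I)^{1/2}w|.\tag{16}$$
The variable on the left is $E[\langle w,\Sigma W/\sqrt t-Z\rangle\mid Z_t]$. Take a bounded $g$ with $\|g(Z_t)\|_{p/(p-1)}\le1$, and put $g_t(z)=Eg(z+\sqrt tW)$. By duality, it suffices to bound
$$\mathcal S=E[\langle w,Z\rangle g_t(Z)]-E\langle\Sigma w,\nabla g_t(Z)\rangle.$$

Let $\gamma_i(y)=g_t(Z-(1-y)\Delta_i)$. By antisymmetry, the first term of $\mathcal S$ is $\frac12\sum_iE[\langle w,\zeta_i\rangle(\gamma_i(1)-\gamma_i(0))]$. Let $\mathsf b_m$ be the $m$th Bernoulli polynomial divided by $m!$, so that $|\mathsf b_{2m}|\le4(2\pi)^{-2m}$ on $[0,1]$. The Euler–Maclaurin formula reads
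$$\gamma(1)-\gamma(0)=\frac{\gamma'(0)+\gamma'(1)}2-\sum_{m=1}^N\mathsf b_{2m}(0)\big(\gamma^{(2m)}(1)-\gamma^{(2m)}(0)\big)+\int_0^1\mathsf b_{2N}\,\gamma^{(2N+1)}.$$
By exchangeability, $E[\langle w,\zeta_i\rangle\gamma_i^{(m)}(0)]=(-1)^{m+1}E[\langle w,\zeta_i\rangle\gamma_i^{(m)}(1)]$. The tensors $T_m=\sum_iE[\langle w,\zeta_i\rangle\Delta_i^{\otimes m}\mid\omega]$ satisfy $ET_1=2\Sigma w$ and $ET_{2m}=0$. Hence
$$\mathcal S=\tfrac12E\langle T_1-ET_1,\nabla g_t(Z)\rangle-\sum_{m=1}^N\mathsf b_{2m}(0)\,E\langle T_{2m}-ET_{2m},\nabla^{2m}g_t(Z)\rangle+\mathcal S',$$
where $\mathcal S'$ comes from the integral.

Let $\mathsf H_m$ be the $m$th Hermite tensor. Then $\nabla^mg_t(z)=t^{-m/2}E[\mathsf H_m(W)g(z+\sqrt tW)]$. Gaussian hypercontractivity gives $\|\langle A,\mathsf H_m(W)\rangle\|_p\le(mp)^{m/2}|A|$, where $|A|$ is the Hilbert–Schmidt norm. So for $1\le m\le2N$,
$$|E\langle T_m-ET_m,\nabla^mg_t(Z)\rangle|\le(mpB^2/t)^{m/2}(pB)^6|(\Sigma+I)^{1/2}w|,$$
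and $(mpB^2/t)^{m/2}\le\sqrt{t_0/t}$.

For $\mathcal S'$, let $m=2N+1$ and $v=-(1-y)\Delta_i/\sqrt t$. A Gaussian shift gives
$$\gamma_i^{(m)}(y)=E_W\big[t^{-m/2}\langle\Delta_i^{\otimes m},\mathsf H_m(W-v)\rangle\,e^{\langle v,W\rangle-|v|^2/2}\,g(Z_t)\big].$$
Shift back and apply Cauchy–Schwarz. The factor multiplying $g(Z_t)$ then has $L^p$ norm at most $(2mpB^2/t)^{m/2}e^{p|v|^2}\le C\sqrt{t_0/t}$. Therefore
$$|\mathcal S'|\le CnB|w|(2\pi)^{-2N}\sqrt{t_0/t}\le CB|w|\sqrt{t_0/t}.$$
This proves (16).

*Step 2.* The field $\varrho_t$ is minus the gradient of the log-density of $Z_t$. Since $Z$ is bounded, it is smooth and globally Lipschitz for $t\ge1$. Solve $\dot y_t=\varrho_t(y_t)/2$ with $y_1=Z_1$. The heat equation is the continuity equation of this flow, so $y_t$ has the law of $Z_t$.

The process $x_t=(\Sigma+tI)^{-1/2}y_t$ satisfies
$$\dot x_t=\tfrac12(\Sigma+tI)^{-3/2}\big((\Sigma+tI)\varrho_t(y_t)-y_t\big).$$
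The last factor is bounded in every $L^p$, uniformly in $t\ge1$. So $x_t$ converges to a limit $x_\infty$, whose law is $N(0,I)$. Put $G=\Sigma^{1/2}x_\infty$, which does not depend on $p$. We have
$$Z-G=(Z-y_{t_0})+(\Sigma+t_0I)^{1/2}(x_{t_0}-x_\infty)+\big((\Sigma+t_0I)^{1/2}-\Sigma^{1/2}\big)x_\infty.$$

In the direction $e$, the first and third terms have $L^p$ norm at most $\sqrt{pt_0}$. For the first term, this uses $\|\langle e,\varrho_t(y_t)\rangle\|_p\le\sqrt{p/t}$. For the middle term, apply (16) with $w_t=(\Sigma+tI)^{-3/2}(\Sigma+t_0I)^{1/2}e$. This vector satisfies
$$|(\Sigma+I)^{1/2}w_t|\le\min\big\{t^{-1/2},\,(\|\Sigma\|+t_0)t^{-3/2}\big\}.$$
Integrating over $t\ge t_0$ gives the bound $C(pB)^6\sqrt{t_0}\,\log(2+\|\Sigma\|)$. Since $\|\Sigma\|\le n^2B^2$, the lemma follows. ∎
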